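\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\theoremstyle{definition}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{EX}[THM]{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\pr}{\mathrm{pr}}

\title{Universal approximation beyond compact groups:\\
       Hidden symmetries and the price of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
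  Exactly equivariant neural networks are universal approximators when the symmetry group is compact.
  For non-compact groups some architectures are known to fail, which raises the question whether better ones exist.
  Our main result is a negative answer for $\GL_n(\RR)$ with $n \ge 4$, and for the groups $\SL_n(\RR)$,
  $\Sp_{2m}(\RR)$ and $\SO^+(p,q)$ of real rank at least four. We construct a continuous equivariant map between
  tensor spaces whose value at a single input cannot be approximated by continuous equivariant maps definable in
  any o-minimal structure. This excludes networks of arbitrary depth and width built from the usual activations,
  tensor products, attention, normalization and optimization layers. The cause is a hidden discrete symmetry:
  continuity and equivariance together force the equation $\phi(4s) = -2\phi(s)$ along a line.
  We also show that continuity is exactly what has to be given up. A minimax symmetrization yields uniform
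  approximation by exactly equivariant maps for every group. For algebraic groups and tensor representations
  these maps can be taken semialgebraic, with arbitrarily small jumps on the given compact set.

  \medskip

  \noindent
  \textbf{Key Words and Phrases:} equivariant neural networks, universal approximation, coalgebra homomorphisms,
  non-compact groups, o-minimality
\end{abstract}

\section{Introduction}

Geometric and categorical deep learning share a design principle: the symmetries of a task should be built into the
model \cite{GDL,CDL}. Universal approximation theorems support this principle by showing that no equivariant target
is lost in the process. For compact groups they are proved by averaging an ordinary approximation over the
group~\cite{Yarotsky}. Ma\v sulovi\'c~\cite{Masulovic} has extended the argument to homomorphisms of coalgebras, assuming
that the output coalgebra has a suitable left inverse, and Maruyama~\cite{Maruyama} has extended it to natural
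transformations, assuming a natural retraction. In both cases the hypothesis supplies a substitute for the average.

Many basic symmetries, beginning with linear changes of coordinates, form non-compact groups, for which there is no
invariant probability measure to average with (see~\cite[Section~4]{Zhou}). Equivariant architectures based on tensor
products have nevertheless been developed for the Lorentz group~\cite{Bogatskiy} and for general reductive
groups~\cite{Batatia}. Lawrence and Harris~\cite{LH} discovered that this approach has limits. They exhibited an
$\SL_2(\RR)$-equivariant map on positive binary forms which cannot be approximated by equivariant polynomials with
invariant coefficients, and they questioned whether any universal equivariant architecture exists for that group.
Liu and Kileel~\cite[Proposition~1.1]{LK} have since characterized the maps that such polynomial models approximate.
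These results concern one family of models. The map of Lawrence and Harris is itself semialgebraic, so an optimization
layer computes it exactly, and one could hope that a richer supply of layers always restores universality.

In this paper we prove that it does not. For $n \ge 4$ we construct a continuous $\GL_n(\RR)$-equivariant map $f$
between tensor spaces, a line in the input space and a coordinate of the output, with the following property.
Along that line, this coordinate of \emph{every} continuous equivariant map satisfies
\begin{equation}\label{eq.hidden}
  \phi(4s) = -2\phi(s),
\end{equation}
and for $f$ it equals $|s|^{1/2}\cos(\pi \log_4 |s|)$. Any continuous equivariant map which is close to $f$ at $s = 1$
therefore changes sign infinitely often on a bounded segment. No finite network made of standard layers can do that.
To the best of our knowledge, this is the first such obstruction for algebraic groups that does not depend on a choice
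of architecture.

Section~\ref{sec.coalg} fixes the terminology and introduces \emph{tame} maps, our model for ``any network''.
Section~\ref{sec.UAT} contains a positive result. We replace averaging by a minimax construction and obtain a universal
approximation theorem with no hypothesis on the group. The approximants are exactly equivariant, and they are tame for
algebraic actions, but they need not be continuous.

The core of the paper is Section~\ref{sec.hidden}, where we derive~\eqref{eq.hidden} for a $19$-dimensional
representation of $\GL_2 \times \GL_2$ and construct an equivariant map that realizes a nonzero solution.
Section~\ref{sec.failure} transfers the example to the classical groups and proves the main result,
Theorem~\ref{thm.main}. For these groups a universal class of approximants can have any two of the properties
\emph{equivariant}, \emph{continuous} and \emph{tame}, but in general not all three. There is a related conflict in the
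work of Dym, Lawrence and Siegel~\cite{DLS}, who showed that canonicalization~\cite{Kaba} can be unavoidably
discontinuous. For the compact groups they consider, continuity is recovered by averaging; here it cannot be recovered
by any tame construction. We end by showing that, among reductive matrix groups, locally Lipschitz equivariant maps are
universal for all tensor spaces only when the group is compact. This weaker obstruction covers the Lorentz group.

\section{Coalgebras and Tame Maps}
\label{sec.coalg}

Representations are real and finite-dimensional, and each carries a Euclidean norm, which need not be invariant.
We write $\GL_n$ for $\GL_n(\RR)$, and similarly for the other classical groups; $\GL_n^+$ consists of the matrices with
positive determinant. A \emph{tensor space} is a finite direct sum of representations
$(\RR^n)^{\otimes i} \otimes ((\RR^n)^*)^{\otimes j}$ of~$\GL_n$.

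As in~\cite{Masulovic}, a representation $V$ of a group $G$ can be viewed as the coalgebra $\alpha : V \to V^G$ with
$\alpha(x)(g) = gx$. The homomorphisms between two such coalgebras, taken in the category of sets, are the
\emph{equivariant maps}: those with $f(gx) = gf(x)$. Let $C_G(V, W)$ be the space of continuous equivariant maps
$V \to W$, and put $\|f\|_K = \sup_{x \in K} \|f(x)\|$.

\begin{DEF}
  A class of maps $V \to W$ is \emph{universal} if for every $f \in C_G(V, W)$, every compact $K \subseteq V$ and every
  $\epsilon > 0$ it contains a map $F$ with $\|f - F\|_K < \epsilon$.
\end{DEF}

Unlike~\cite{Masulovic}, we do not require $K$ to be a subcoalgebra. Non-compact groups have too few of them:
the only nonempty compact $\GL_n$-invariant subset of $\RR^n$ is~$\{0\}$.

An impossibility theorem needs a class of maps that contains all the networks one wants to exclude. We use
o-minimality, which already serves this purpose in the analysis of training algorithms~\cite{DDKL}.
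An \emph{o-minimal structure} is a collection of subsets of the spaces $\RR^k$, called \emph{definable}, which contains
the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\RR$ are
finite unions of points and intervals. A map is definable if its graph is. A set described by a first-order formula in
terms of definable sets is again definable. By the Tarski--Seidenberg theorem, the semialgebraic sets form such a
structure. See~\cite{vdD} for these facts.

\begin{DEF}
  A map $V \to W$ is \emph{tame} if its restriction to each closed ball is definable in some o-minimal structure.
\end{DEF}

\begin{EX}
  The structure $\RR_{\mathrm{an},\exp}$, generated by the exponential function and by the restrictions of analytic
  functions to compact boxes, is o-minimal~\cite{vdDM}. It contains affine maps, tensor products, ReLU, sigmoid, $\tanh$,
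  softmax, attention, division, logarithms, real powers and the ordered eigenvalues of a symmetric matrix. It also
  contains the solution map of every definable equation or optimization problem with a unique solution.
  Every finite network made of such layers is tame, whether or not the individual layers are equivariant.
  If the layers are continuous, it suffices that they be definable on bounded boxes, which admits all analytic
  activations, such as GELU and the sine. On the other hand, $|s|^{1/2}\cos(\log|s|)$ is not tame.
\end{EX}

Equation~\eqref{eq.hidden} says that $\phi$ is a homomorphism between two coalgebras for the identity functor,
$s \mapsto 4s$ and $s \mapsto -2s$. The negative results on tame maps use only the following observation about it.

\begin{LEM}\label{lem.osc}
  If a tame function $\phi : \RR \to \RR$ satisfies~\eqref{eq.hidden}, then $\phi(1) = 0$.
\end{LEM}
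\begin{proof}
  We have $\phi(4^{-k}) = (-1/2)^k \phi(1)$. If $\phi(1) \ne 0$, the set $\{s \in [0,1] : \phi(s) > 0\}$ has infinitely
  many connected components.
\end{proof}

\section{The Universal Approximation Theorem for Arbitrary Groups}
\label{sec.UAT}

We start from the classical theorem for one hidden layer.

\begin{THM}\label{thm.pinkus} \cite[Theorem 3.1]{Pinkus}
  Let $\sigma : \RR \to \RR$ be continuous and not a polynomial. Let $\mathcal{NN}^\sigma$ consist of the maps
  $A_2 \circ \bar\sigma \circ A_1$, where $A_1 : V \to \RR^d$ and $A_2 : \RR^d \to W$ are affine, $d$ is arbitrary, and
  $\bar\sigma$ applies $\sigma$ to each coordinate. Every continuous map $V \to W$ is, on every compact set, a uniform
  limit of members of~$\mathcal{NN}^\sigma$.
\end{THM}

We also need John's theorem: every convex body contains a unique ellipsoid of maximal volume~\cite[Lecture~3]{Ball}.
For a nonempty compact convex set $C$, let $c(C)$ be the center of this ellipsoid, taken within the affine hull of~$C$.
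By uniqueness, $c(gC) = g\,c(C)$ for every invertible linear map~$g$.

Let $V$ and $W$ be representations of a group $G$, let $K \subseteq V$ be compact and let $p : V \to W$ be continuous.
For $x \in GK$ and $w \in W$ put
$$
  J_x(w) = \sup \{ \|gw - p(gx)\| : g \in G,\ gx \in K \} \in [0, \infty].
$$
The function $J_x$ is convex and lower semicontinuous, and $J_x(0) < \infty$. Its sublevel sets are bounded, because
the supremum involves at least one $g$, and $g$ is invertible. Hence the set $C(x)$ of minimizers of $J_x$ is nonempty,
compact and convex.

\begin{DEF}
  The \emph{minimax symmetrization} of $p$ is the map $\Phi_K(p) : V \to W$ that takes $x \in GK$ to $c(C(x))$ and
  vanishes outside~$GK$.
\end{DEF}

\begin{THM}\label{thm.UAT}
  Let $V$ and $W$ be representations of an arbitrary group $G$, and let $\sigma$ be continuous and not a polynomial.
  The maps $\Phi_K(p)$, where $K$ is a closed ball and $p \in \mathcal{NN}^\sigma$, are equivariant and form a universal
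  class. If the image of $G$ in $\GL(V) \times \GL(W)$ is semialgebraic, then these maps are tame whenever $\sigma$ is
  tame, and semialgebraic whenever $\sigma$ is semialgebraic.
\end{THM}
\begin{proof}
  For $h \in G$ we have $J_{hx}(hw) = J_x(w)$. So $C(hx) = hC(x)$, and $\Phi_K(p)$ is equivariant.

  Let $f \in C_G(V, W)$ and $x \in K$, and put $w = \Phi_K(p)(x)$. Then
  $$
    \|w - p(x)\| \le J_x(w) \le J_x(f(x)) \le \|f - p\|_K,
  $$
  where we used, in turn, the term $g = 1$, the minimality of $w$, and the equivariance of~$f$. Therefore
  $$
    \|\Phi_K(p) - f\|_K \le 2\|f - p\|_K,
  $$
  and universality follows from Theorem~\ref{thm.pinkus}.

  Assume now that the image of $G$ is semialgebraic. On $K$ the network $p$ evaluates $\sigma$ only on a bounded interval.
  Fix an o-minimal structure in which this restriction of $\sigma$ is definable. The relation $w \in C(x)$ is given by a
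  first-order formula, and so is the condition that $C(x)$ has affine dimension~$k$. If $k = 0$, then $c(C(x))$ is the
  only point of~$C(x)$. Otherwise it is the first entry of any pair $(w, A)$ that maximizes $\det(A^{\mathsf T}A)$ among
  the pairs for which $A : \RR^k \to W$ is linear and $w + Au \in C(x)$ whenever $\|u\| \le 1$.
  This is a first-order description, so $\Phi_K(p)$ is definable.
\end{proof}

A map within $\epsilon$ of a continuous map on $K$ has jumps of size at most $2\epsilon$ on~$K$. One might expect that
such small jumps can be smoothed out. The next two sections show that in general this destroys either equivariance
or tameness.

\section{Hidden Symmetries}
\label{sec.hidden}

Let $L = \GL_2 \times \GL_2$ and $L^+ = \GL_2^+ \times \GL_2^+$. The first factor acts on a plane with coordinates
$u = (u_1, u_2)$ and the second on a plane with coordinates $v = (v_1, v_2)$. In both planes $e_1, e_2$ is the standard
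basis. The \emph{natural action} of $(g, h) \in L$ takes a form $p(u, v)$ to $p(g^{-1}u, h^{-1}v)$, and a vector $z$ of
the second plane to~$hz$. Put $d_1 = \det g$ and $d_2 = \det h$.

In this section $V$ is the $19$-dimensional space of tuples $x = (Q, \ell, P, R, z, y)$ described in the table below,
and $W$ is the space of bilinear forms~$w(u,v)$. On each entry, $L$ acts by the natural action multiplied by the
indicated character. The last two columns give the scalars by which the central elements
$$
  \tau_1(t) = (t^{1/25} I,\ t^{1/25} I), \qquad \tau_2(t) = (I,\ t^{1/25} I), \qquad t > 0,
$$
then act.
$$
  \renewcommand{\arraystretch}{1.25}
  \begin{array}{c|l|c|c|c}
     & \text{type} & \text{character} & \tau_1(t) & \tau_2(t) \\ \hline
    Q    & \text{quadratic form in } u & d_1^{26} & t^2 & 1 \\
    \ell & \text{linear form in } u & d_1^{-37} & t^{-3} & 1 \\
    P    & \text{quadratic form in } v & d_1^{-25} d_2^{26} & 1 & t^2 \\
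    R    & \text{quadratic form in } v & d_1^{25} d_2 & t^2 & 1 \\
    z    & \text{vector of the second plane} & d_2^{12} & t & t \\
    y    & \text{linear in $u$, quadratic in $v$} & d_1^{13} d_2^{-24} & t^{-1} & t^{-2} \\ \hline
    w    & \text{linear in $u$, linear in $v$} & d_1^{-15} d_2^{12} & t^{-8/25} & t^{23/25}
  \end{array}
$$
The exponents have to balance two demands. They must impose enough constraints to force~\eqref{eq.hidden}, and few
enough to leave room for a nonzero solution.

Fix
$$
  Q_0 = u_1u_2, \qquad P_0 = v_1v_2, \qquad R_0 = (v_1 + v_2)(v_1 - 2v_2),
$$
and for a quadratic form $p(v)$ and $j \in \{1, 2\}$ let
$$
  X_j(p) = (Q_0,\ u_j,\ P_0,\ R_0,\ e_1,\ u_j\,p) \in V.
$$
For a map $F : V \to W$ put
$$
  \phi_F(s) = F(X_1(s v_1^2))(e_1, e_1).
$$

Our tool is degeneration along one-parameter subgroups, as in geometric invariant theory~\cite{GIT}.
If $F$ is continuous and equivariant and $\gamma_t x_t$ stays bounded as $t \to 0$, then so does
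$\gamma_t F(x_t) = F(\gamma_t x_t)$. Hence the components of $F(x_t)$ that $\gamma_t$ expands must be small.

\begin{PROP}\label{prop.rigid}
  For every $F \in C_{L^+}(V, W)$ and $s \in \RR$ we have $\phi_F(4s) = -2\phi_F(s)$.
\end{PROP}
\begin{proof}
  Let $\Gamma_j(p) = F(X_j(p))(e_j, \cdot)$, a linear form in~$v$. Given two independent linear forms on a plane, there is
  an element of $\SL_2$ that multiplies one by $t$ and the other by~$t^{-1}$; we specify elements of $\SL_2$ in this way.
  All limits are taken as $t \to 0^+$.

  \bigskip

  Claim~1. There are functions $\phi_1, \phi_2 : \RR \to \RR$ such that, for all $p$,
  $$
    \Gamma_1(p) = \phi_1(p(e_1))\, v_1 + \phi_2(p(e_2))\, v_2.
  $$

  Proof. For quadratic forms $p$ and $p'$ let
  $$
    x_t = \big(Q_0,\ t^2(u_1 + u_2),\ P_0,\ R_0,\ e_1,\ t^2(u_1 p + u_2 p')\big),
  $$
  and write $F(x_t) = t^2(u_1 w_1(t) + u_2 w_2(t))$, where $w_1(t)$ and $w_2(t)$ are linear forms in~$v$.
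  The substitution $u_1 \mapsto t^{-2}u_1$, $u_2 \mapsto t^2 u_2$ takes $x_t$ to a point that tends to $X_1(p)$, and it
  takes $F(x_t)$ to $u_1 w_1(t) + t^4 u_2 w_2(t)$. The inverse substitution takes $x_t$ to a point that tends
  to~$X_2(p')$. By continuity and equivariance,
  \begin{equation}\label{eq.limits}
    w_1(t) \to \Gamma_1(p), \qquad w_2(t) \to \Gamma_2(p').
  \end{equation}

  Now fix $i \in \{1, 2\}$ and suppose that $p(e_i) = p'(e_i)$, so that $p' - p$ has no term in~$v_i^2$.
  Let $\gamma_t \in L^+$ be the product of $\tau_1(t)$ with the substitution
  $$
    u_1 + u_2 \mapsto t(u_1 + u_2), \quad u_2 \mapsto t^{-1}u_2, \quad
    v_i \mapsto t^{-1}v_i, \quad v_{3-i} \mapsto t\, v_{3-i}.
  $$
  We check that $\gamma_t x_t$ is bounded. The substitution takes $Q_0$ and $R_0$ to forms of size $O(t^{-2})$ and $e_1$ to
  a vector of size $O(t^{-1})$, and $\tau_1(t)$ compensates for this. The form $P_0$ is fixed. The second entry becomes
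  $u_1 + u_2$. The last entry is
  $$
    t^2\big((u_1 + u_2)\,p + u_2\,(p' - p)\big).
  $$
  The substitution takes each of the two summands in the bracket to a form of size $O(t^{-1})$, and $\tau_1(t)$
  contributes another $t^{-1}$, so this entry is bounded too.

  It follows that $\gamma_t F(x_t)$ is bounded. Write
  $$
    F(x_t) = t^2\big((u_1 + u_2)\,w_1(t) + u_2\,(w_2(t) - w_1(t))\big).
  $$
  With respect to the bases $u_1 + u_2,\ u_2$ and $v_1, v_2$, the coefficient of $u_2v_i$ in $\gamma_t F(x_t)$ is
  $t^{-8/25}(w_2(t) - w_1(t))(e_i)$. Together with~\eqref{eq.limits}, this gives $\Gamma_1(p)(e_i) = \Gamma_2(p')(e_i)$.
  Taking $p' = p(e_i)v_i^2$, we see that $\Gamma_1(p)(e_i)$ depends only on~$p(e_i)$.~$\dashv$

  \bigskip

  Claim~2. If $m$ is a linear factor of $R_0$, then $\Gamma_1(sm^2)$ is a multiple of~$m$.

  Proof. Write $R_0 = mm'$, and let $\gamma_t$ be the product of $\tau_2(t)$ with the substitution $m \mapsto tm$,
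  $m' \mapsto t^{-1}m'$. This element fixes the entries $Q_0$, $u_1$, $R_0$ and $s u_1 m^2$ of $X_1(sm^2)$, and it keeps
  $P_0$ and $e_1$ bounded. So $\gamma_t F(X_1(sm^2))$ is bounded. Since $\gamma_t$ multiplies the coefficient of $u_1m'$ by
  $t^{23/25 - 1} \to \infty$, that coefficient is zero.~$\dashv$

  \bigskip

  For $m = v_1 + v_2$ the two claims give $\phi_2(s) = \phi_1(s)$. For $m = v_1 - 2v_2$ they give
  $\phi_2(4s) = -2\phi_1(s)$. It remains to note that $\phi_F = \phi_1$.
\end{proof}

We now construct a continuous equivariant map $f$ with $\phi_f \ne 0$. It will be defined by interpolation at the roots
of $Q$ and $P$, much as a function of a matrix is defined by interpolation at its eigenvalues~\cite{Higham}.
As in that setting, the difficulty is to control divided differences when roots collide.

In the estimates below linear maps carry the operator norm, and $\lesssim$ denotes an inequality up to an absolute
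constant. For a binary quadratic form $S = \alpha v_1^2 + \beta v_1v_2 + \gamma v_2^2$ let $D_S = \beta^2 - 4\alpha\gamma$.
If $D_S > 0$, then $S$ vanishes on two lines, its \emph{null lines}, and we let $\theta_S \in (0, 1]$ be the sine of the
angle between them. Write $S = c\mu\mu'$ with linear forms $\mu, \mu'$ of norm one. Then $D_S = c^2\theta_S^2$, and
$|c| \lesssim \|S\|$ by compactness, so
\begin{equation}\label{eq.disc}
  \theta_S^{-1} \lesssim \|S\|\, D_S^{-1/2}.
\end{equation}
Moreover, every unit vector $a$ satisfies
\begin{equation}\label{eq.angle}
  \theta_S = |\det(\mu, \mu')| \le |\mu(a)| + |\mu'(a)|,
\end{equation}
as one sees by expanding the determinant in an orthonormal basis containing~$a$.

\begin{DEF}
  Let $D_S > 0$, let $\mu$ be any linear form, and let $\xi$ be a map from the plane to a normed space.
  By $I(S, \mu, \xi)$ we denote the unique linear map which on the null lines of $S$ is given by
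  $$
    a \mapsto \mu(a)\, \xi\big(a/\mu(a)\big),
  $$
  with the value $0$ when $\mu(a) = 0$.
\end{DEF}

\begin{LEM}\label{lem.interp}
  Let $\|\mu\| = 1$, and let $a_1, a_2$ be unit vectors spanning the null lines of~$S$. Put $r_i = |\mu(a_i)|$, assume that
  $r_1 \ge r_2 > 0$, and put $c_i = a_i/\mu(a_i)$. Then $\|c_i\| = 1/r_i$, $\theta_S \le 2r_1$,
  $\|c_1 - c_2\| = \theta_S/(r_1r_2)$, and
  $$
    \|I(S, \mu, \xi)\| \le \|\xi(c_1)\| + \frac{r_2}{\theta_S}\, \|\xi(c_1) - \xi(c_2)\|.
  $$
\end{LEM}
\begin{proof}
  Use orthonormal coordinates, the first of which is~$\mu$. Then $\theta_S = |\det(a_1, a_2)| \le r_1 + r_2$ and
  $\|c_1 - c_2\| = |\det(c_1, c_2)| = \theta_S/(r_1r_2)$. The linear map $I(S, \mu, \xi) - \mu(\cdot)\,\xi(c_1)$ vanishes at
  $a_1$, and its value at $a_2$ is $\mu(a_2)(\xi(c_2) - \xi(c_1))$. Its norm is therefore the norm of this value divided
  by~$\theta_S$.
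\end{proof}

\begin{PROP}\label{prop.exists}
  There is an $f \in C_L(V, W)$ with $\phi_f(s) = |s|^{1/2}\cos(\pi \log_4|s|)$ for all $s \ne 0$.
\end{PROP}
\begin{proof}
  Let $\Omega \subseteq V$ be the open invariant set on which $D_Q, D_P, D_R > 0$ and $R(z) \ne 0$. For $x \in \Omega$ there
  is a unique unordered pair of linear forms $m, m'$ with
  $$
    R = R(z)\, mm', \qquad m(z) = m'(z) = 1.
  $$
  Let $b_1, b_2$ span the null lines of $P$, and consider the cross-ratio
  $$
    q = \frac{m(b_1)\,m'(b_2)}{m'(b_1)\,m(b_2)} \in \RR \cup \{\infty\}.
  $$
  It is well defined, since the numerator and the denominator differ by $\det(m, m')\det(b_1, b_2) \ne 0$.
  Reordering either pair replaces $q$ by~$1/q$. Let $T = [-3, -\frac32] \cup [-\frac23, -\frac13]$, and fix a continuous
  $\kappa : \RR \cup \{\infty\} \to [0, 1]$ that vanishes outside $T$ and satisfies $\kappa(1/q) = \kappa(q)$ and
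  $\kappa(-2) = 1$.

  Suppose that $x \in \Omega$ and $q \in T$. Then neither $m$ nor $m'$ vanishes at $b_1$ or~$b_2$. Put $\psi(0) = 0$ and
  $$
    \psi(s) = |s|^{1/2} \cos\left( \frac{\pi \log(|s|/D_Q)}{2\log|q|} \right), \qquad s \ne 0.
  $$
  This function does not change when $q$ is replaced by~$1/q$. It is even, and $|\psi'(s)| \lesssim |s|^{-1/2}$ because
  $\log|q|$ is bounded away from zero on~$T$. As $q < 0$, we obtain
  \begin{equation}\label{eq.psi}
    \psi(q^2 s) = q\,\psi(s), \qquad |\psi(s) - \psi(s')| \lesssim |s - s'|^{1/2}.
  \end{equation}
  Now interpolate twice. For a quadratic form $p(v)$ let
  $$
    \Lambda_m(p) = I(P,\ m,\ \psi \circ p), \qquad\text{and let}\qquad
    w_m = I\big(Q,\ \ell,\ u \mapsto \Lambda_m(y(u, \cdot))\big).
  $$
  Thus $w_m \in W$ is the bilinear form which, at nonzero vectors $a, b$ with $Q(a) = 0$ and $P(b) = 0$, takes the value
  \begin{equation}\label{eq.w}
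    w_m(a, b) = \ell(a)\, m(b)\, \psi\left( \frac{y(a, b)}{\ell(a)\, m(b)^2} \right),
  \end{equation}
  read as $0$ if $\ell(a) = 0$. Define $w_{m'}$ in the same way, and put
  $$
    f(x) = \kappa(q)\, \Delta \cdot (w_m + w_{m'}), \qquad
    \Delta = D_Q^{16/50}\, D_P^{23/50}\, D_R^{3/50}\, |R(z)|^{1/25}.
  $$
  This does not depend on the orderings chosen. If $x \notin \Omega$ or $q \notin T$, put $f(x) = 0$.

  \bigskip

  Claim~1. The map $f$ is $L$-equivariant.

  Proof. Apply $(g, h)$ to $x \in \Omega$, and replace $a$ and $b$ by $ga$ and~$hb$. The form $m$ becomes
  $d_2^{-12}\, m \circ h^{-1}$, likewise for $m'$, and $q$ is unchanged. By the table, $D_Q$, $D_P$, $D_R$ and $R(z)$ are
  multiplied by
  $$
    d_1^{50}, \qquad (d_2/d_1)^{50}, \qquad d_1^{50}, \qquad (d_1d_2)^{25},
  $$
  respectively, so $\Delta$ is multiplied by $|d_1|^{-3}d_2^{24}$. In~\eqref{eq.w} the argument of $\psi$ is multiplied by
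  $d_1^{50}$, just as $D_Q$ is. Hence the cosine is unchanged, and the value of $\psi$ is multiplied by~$|d_1|^{25}$.
  The factor $\ell(a)m(b)$ is multiplied by $d_1^{-37}d_2^{-12}$. The product of these three multipliers is
  $d_1^{-15}d_2^{12}$, the character in the last row of the table.~$\dashv$

  \bigskip

  Claim~2. The map $f$ is continuous on~$\Omega$.

  Proof. Locally on $\Omega$, the forms $m, m'$ and bases of null vectors of $Q$ and $P$ can be chosen continuously.
  On the closed subset of $\Omega$ where $q \in T$, the expression~\eqref{eq.w} is clearly continuous where $\ell(a) \ne 0$.
  It is also continuous where $\ell(a) = 0$, since its absolute value is at most $|\ell(a)\,y(a, b)|^{1/2}$.
  Finally, $\kappa$ vanishes on the boundary of~$T$.~$\dashv$

  \bigskip

  It remains to control $f$ near the boundary of~$\Omega$. In Claims~3 and~4 we assume that $x \in \Omega$ and $q \in T$,
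  and we put $M = \theta_P^{-9/10}\theta_R^{-1/10}$.

  \bigskip

  Claim~3. For all quadratic forms $p$ and $p'$,
  $$
    \|\Lambda_m(p) - \Lambda_m(p')\| \lesssim M\, \|p - p'\|^{2/5} \max(\|p\|, \|p'\|)^{1/10}.
  $$

  Proof. For every real $\rho \ne 0$, the function $s \mapsto \rho\,\psi(s/\rho^2)$ satisfies the H\"older estimate
  in~\eqref{eq.psi} with the same constant. So at a unit null vector of $P$ the linear form
  $\Lambda_m(p) - \Lambda_m(p')$ has absolute value $\lesssim \|p - p'\|^{1/2}$, whence
  \begin{equation}\label{eq.holder}
    \|\Lambda_m(p) - \Lambda_m(p')\| \lesssim \theta_P^{-1}\, \|p - p'\|^{1/2}.
  \end{equation}

  The second estimate is where the functional equation for $\psi$ enters. By~\eqref{eq.angle}, applied to $R$, we can
  choose $\mu \in \{m/\|m\|,\ m'/\|m'\|\}$ so that $|\mu(a)| \ge \theta_R/2$ for some unit null vector $a$ of~$P$.
  Let $\rho_i = m(b_i)/\mu(b_i)$. The ratio $\rho_1/\rho_2$ is $1$ for the first choice of $\mu$ and $q$ for the second.
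  In either case~\eqref{eq.psi} shows that
  $$
    \tilde\psi(s) = \rho_i\, \psi(s/\rho_i^2)
  $$
  is the same function for $i = 1$ and $i = 2$. Comparing values at $b_1$ and $b_2$, we get
  $\Lambda_m(p) = I(P, \mu, \tilde\psi \circ p)$. Apply Lemma~\ref{lem.interp} to this expression. In its notation
  $r_1 \ge \theta_R/2$ and $r_1 \ge \theta_P/2$, while
  $$
    |p(c_1)| \lesssim \frac{\|p\|}{r_1^2}, \qquad
    |p(c_1) - p(c_2)| \lesssim \|p\|\, \|c_1 - c_2\|\, \|c_2\| = \frac{\|p\|\,\theta_P}{r_1r_2^2}.
  $$
  Consequently,
  \begin{equation}\label{eq.size}
    \|\Lambda_m(p)\| \lesssim \|p\|^{1/2}\big( r_1^{-1} + (\theta_P r_1)^{-1/2} \big)
    \lesssim (\theta_P\theta_R)^{-1/2}\, \|p\|^{1/2}.
  \end{equation}
  Applied to $p$ and $p'$, this gives a second bound for $\|\Lambda_m(p) - \Lambda_m(p')\|$. The claim is the geometric mean
  of~\eqref{eq.holder} and this bound, with weights $4/5$ and~$1/5$.~$\dashv$

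  \bigskip

  Claim~4. $\|w_m\| \lesssim M\, \theta_Q^{-3/5}\, (\|\ell\|\,\|y\|)^{1/2}$.

  Proof. Since $w_m$ is continuous in $\ell$, we may assume that $\ell$ vanishes on neither null line of~$Q$.
  Multiplying both $\ell$ and $y$ by a positive number multiplies both sides by that number, so we may also assume that
  $\|\ell\| = 1$. Apply Lemma~\ref{lem.interp} with $S = Q$, $\mu = \ell$ and $\xi(u) = \Lambda_m(y(u, \cdot))$.
  By Claim~3 and $\Lambda_m(0) = 0$,
  \begin{align*}
    \|\xi(c_1)\| &\lesssim M \|y\|^{1/2}\, r_1^{-1/2}, \\
    \|\xi(c_1) - \xi(c_2)\| &\lesssim M \|y\|^{1/2} \Big(\frac{\theta_Q}{r_1r_2}\Big)^{2/5} r_2^{-1/10}.
  \end{align*}
  Hence
  $$
    \|w_m\| \lesssim M \|y\|^{1/2} \big( r_1^{-1/2} + \theta_Q^{-3/5}\, r_2^{1/2}\, r_1^{-2/5} \big).
  $$
  Both terms in the bracket are $\lesssim \theta_Q^{-3/5}$, because $\theta_Q \le \min(1, 2r_1)$ and
  $r_2 \le r_1 \le 1$.~$\dashv$

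  \bigskip

  Claim~4 holds for $w_{m'}$ as well. Combining it with~\eqref{eq.disc}, we find for every bounded $B \subseteq V$ a
  constant $C_B$ such that on $B \cap \Omega$
  \begin{align*}
    \|f(x)\| &\le C_B\, \Delta\, D_Q^{-3/10} D_P^{-9/20} D_R^{-1/20} \\
             &= C_B\, D_Q^{1/50}\, D_P^{1/100}\, D_R^{1/100}\, |R(z)|^{1/25}.
  \end{align*}
  At every boundary point of $\Omega$ one of $D_Q$, $D_P$, $D_R$, $R(z)$ vanishes. Therefore $f$ is continuous on all of~$V$.

  Finally, at $X_1(sv_1^2)$ we have $D_Q = D_P = 1$, $D_R = 9$, $R(z) = 1$, $m = v_1 + v_2$, $m' = v_1 - 2v_2$ and $q = -2$.
  Formula~\eqref{eq.w} with $a = b = e_1$ gives
  $$
    \phi_f(s) = 2 \cdot 9^{3/50}\, |s|^{1/2}\cos(\pi\log_4|s|).
  $$
  Dividing $f$ by the constant completes the proof.
\end{proof}

The symmetry~\eqref{eq.hidden} is hidden in the sense that no group element induces it. By the computation in Claim~1,
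the set of arguments of $\psi$ occurring in~\eqref{eq.w} is constant on $L$-orbits. At $X_1(sv_1^2)$ this set is
$\{0, s\}$, so different values of $s$ belong to different orbits.

\section{The Failure of Universal Approximation for the Classical Groups}
\label{sec.failure}

To pass from block diagonal matrices to $\GL_n$ we add one more input, a matrix whose spectral subspaces mark the blocks.
This is an elementary instance of the slice construction~\cite{Luna}.

Let $n = n_1 + \ldots + n_k$, and let $H = \GL_{n_1} \times \ldots \times \GL_{n_k}$ be the block diagonal subgroup
of~$\GL_n$. The space $\RR^{n \times n}$ with the conjugation action is a tensor space, and $H$ fixes its element
$Z_0 = \diag(I_{n_1}, 2I_{n_2}, \ldots, kI_{n_k})$.

\begin{LEM}\label{lem.transfer}
  Let $V$ and $W$ be direct summands, as representations of $H$, of tensor spaces $V'$ and $W'$, and let
  $f \in C_H(V, W)$. Then there is a continuous $\GL_n$-equivariant map $f' : \RR^{n \times n} \oplus V' \to W'$ with
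  $f'(Z_0, x) = f(x)$ for all $x \in V$.
\end{LEM}
\begin{proof}
  Let $\mathcal P$ be the open set of monic real polynomials of degree $n$ that have, for each $i$, exactly $n_i$ roots in
  the complex disc $|\zeta - i| < 1/2$, counted with multiplicity. Let $\chi_Z$ be the characteristic polynomial of~$Z$.
  Choose a continuous function $\beta$ on monic polynomials of degree $n$, with compact support contained in $\mathcal P$,
  such that $\beta(\chi_{Z_0}) = 1$.

  If $\chi_Z \in \mathcal P$, the spectral projections of $Z$ belonging to the $k$ discs are real and depend continuously
  on~$Z$. Their images decompose $\RR^n$ into subspaces of dimensions $n_1, \ldots, n_k$. Choose $\gamma \in \GL_n$ taking
  the coordinate blocks to these subspaces, in order, and put
  $$
    f'(Z, x) = \beta(\chi_Z)\; \gamma f\big(\pr_V(\gamma^{-1}x)\big),
  $$
  where $\pr_V : V' \to V$ is a fixed $H$-equivariant projection. Put $f'(Z, x) = 0$ if $\chi_Z \notin \mathcal P$.

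  The matrix $\gamma$ is unique up to right multiplication by $H$, so $f'$ is well defined. Locally $\gamma$ can be chosen
  continuously, so $f'$ is continuous. For $gZg^{-1}$ we may choose $g\gamma$, so $f'$ is equivariant.
  For $Z_0$ we may choose $\gamma = I$.
\end{proof}

\begin{DEF}
  Let $n \ge 4$. A subgroup $G \le \GL_n$ is \emph{large} if for all $g, h \in \GL_2^+$ it contains a block diagonal matrix
  $\diag(g, h, k)$. The last block is absent when $n = 4$.
\end{DEF}

\begin{EX}
  The groups $\GL_n$ for $n \ge 4$ and $\SL_n$ for $n \ge 5$ are large. So are $\Sp_{2m}$ for $m \ge 4$ and $\SO^+(p, q)$ for
  $p, q \ge 4$, in a suitable basis. Indeed, take dual bases of two isotropic $4$-dimensional subspaces, followed by a
  basis of the orthogonal complement of their sum. The group then contains $\diag(A, (A^{\mathsf T})^{-1}, I)$ for every
  $A \in \GL_4^+$. Any group containing a large group is large.
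\end{EX}

\begin{THM}\label{thm.main}
  For every $n \ge 4$ there are tensor spaces $\widehat V$ and $\widehat W$, a continuous $\GL_n$-equivariant map
  $\widehat f : \widehat V \to \widehat W$ and a point $\widehat x \in \widehat V$ such that
  $$
    \|F(\widehat x) - \widehat f(\widehat x)\| \ge 1
  $$
  for every large $G \le \GL_n$ and every tame, continuous, $G$-equivariant map $F : \widehat V \to \widehat W$.
  In particular, for these spaces no class of tame, continuous, $G$-equivariant maps is universal.
\end{THM}
\begin{proof}
  Let $H = \GL_2 \times \GL_2 \times \GL_{n-4}$, with the last factor omitted if $n = 4$. Regard the spaces $V$ and $W$ of
  Section~\ref{sec.hidden} as representations of $H$ on which the last factor acts trivially. They are built from the
  first two blocks of $\RR^n$ and their duals by direct sums, tensor products, and symmetric and exterior squares; the
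  exterior squares provide the characters $d_1^{\pm1}$ and~$d_2^{\pm1}$. So they are $H$-summands of tensor spaces $V'$
  and~$W'$. Let $\pr_W : W' \to W$ be an $H$-equivariant projection.

  Put $\widehat V = \RR^{n \times n} \oplus V'$, $\widehat W = W'$ and $\widehat x = (Z_0, X_1(v_1^2))$. Let $f'$ be the
  extension, given by Lemma~\ref{lem.transfer}, of the map $f$ from Proposition~\ref{prop.exists}. The linear functional
  $\lambda(w) = (\pr_W w)(e_1, e_1)$ on $W'$ satisfies $\lambda(f'(\widehat x)) = \phi_f(1) = 1$.

  Let $G$ be large and let $F \in C_G(\widehat V, \widehat W)$ be tame. The matrices $\diag(g, h, k) \in G$ fix $Z_0$, so
  $$
    F_0 : V \to W, \qquad F_0(x) = \pr_W F(Z_0, x),
  $$
  is continuous, tame and $L^+$-equivariant. By Proposition~\ref{prop.rigid}, the tame function $\phi_{F_0}$
  satisfies~\eqref{eq.hidden}. Lemma~\ref{lem.osc} now gives $\lambda(F(\widehat x)) = \phi_{F_0}(1) = 0$.
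  Therefore $\widehat f = \|\lambda\|\, f'$ has the required property.
\end{proof}

Many networks in use are also locally Lipschitz. For such maps a much simpler example gives a complete answer among
closed matrix groups that are stable under transposition, the standard form of a real reductive group.

\begin{THM}\label{thm.lip}
  Let $G \le \GL_n$ be closed and stable under transposition. The locally Lipschitz $G$-equivariant maps are universal for
  all pairs of tensor spaces if and only if $G$ is compact.
\end{THM}
\begin{proof}
  For compact $G$ this is the usual argument~\cite{Yarotsky}. Approximate the target by a polynomial map $p$ on the compact
  set $GK$, and replace $p$ by the equivariant polynomial map $x \mapsto \int_G g^{-1}p(gx)\,dg$.

  If $G$ is not compact, it contains a matrix $g$ that is not orthogonal. Then $g^{\mathsf T}g \in G$ is positive definite and
  different from~$I$, so it or its inverse has an eigenvalue in $(0, 1)$. Call that matrix~$\gamma$. Take the corresponding
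  eigenspace as the first block, and its orthogonal complement, if nonzero, as the second. Then $\gamma \in H$, and the
  determinant $d$ of its first block lies in~$(0, 1)$.

  Let $H$ act on $W = \RR$ by the determinant of the first block, and on $V = \RR$ by the cube of this determinant.
  The real cube root is a continuous $H$-equivariant map $V \to W$. By Lemma~\ref{lem.transfer} it extends to a continuous
  $\GL_n$-equivariant map $f'$ between tensor spaces, with $f'(Z_0, 1) = 1$. Let $F$ be a locally Lipschitz $G$-equivariant
  map between the same spaces, and put $\phi(s) = \pr_W F(Z_0, s)$, where $\pr_W$ is an $H$-equivariant projection onto~$W$.
  Equivariance under $\gamma$ gives $\phi(d^3s) = d\,\phi(s)$. Hence $\phi(0) = 0$, and
  $$
    |\phi(1)| = d^{-j}\,|\phi(d^{3j})| = O(d^{2j}) \quad \text{as } j \to \infty.
  $$
  So $\phi(1) = 0$, and such maps $F$ cannot approximate $f'$ at~$(Z_0, 1)$.
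\end{proof}

Theorem~\ref{thm.lip} applies to the Lorentz group $\SO^+(1,3)$. Tensor product networks with ordinary perceptrons acting
on invariants are locally Lipschitz. Thus the universality statement in~\cite[Theorem~4.1]{Bogatskiy} does not extend to
uniform approximation of all continuous equivariant maps between real tensor spaces.

We close with the scope of Theorem~\ref{thm.main}. The proofs in~\cite{Yarotsky,Masulovic} use a continuous operator that
turns continuous maps into continuous equivariant ones and fixes those that are already equivariant. For a large group
and the spaces $\widehat V, \widehat W$, no such operator, linear or not, can take all polynomial maps to tame maps:
applying it to polynomials converging to $\widehat f$ would contradict the theorem. On the other hand, the theorem
concerns particular tensor spaces of high order, and the error at a particular point. It does not exclude universality
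for other representations, or approximation in the mean. We also do not know whether tame continuous equivariant maps,
which may involve fractional powers and so escape Theorem~\ref{thm.lip}, are universal for all tensor representations of
groups of small rank such as $\SL_2$ and the Lorentz group.

\begin{thebibliography}{99}

\bibitem{Ball}
  K. Ball.
  An elementary introduction to modern convex geometry.
  In: Flavors of Geometry, MSRI Publications 31, Cambridge University Press 1997, 1--58.

\bibitem{Batatia}
  I. Batatia, M. Geiger, J. Munoz, T. Smidt, L. Silberman, C. Ortner.
  A general framework for equivariant neural networks on reductive Lie groups.
  Advances in Neural Information Processing Systems 36 (2023).

\bibitem{Bogatskiy}
  A. Bogatskiy, B. Anderson, J. T. Offermann, M. Roussi, D. W. Miller, R. Kondor.
  Lorentz group equivariant neural network for particle physics.
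  ICML 2020. arXiv:2006.04780

\bibitem{GDL}
  M. M. Bronstein, J. Bruna, T. Cohen, P. Veli\v ckovi\'c.
  Geometric Deep Learning: Grids, Groups, Graphs, Geodesics, and Gauges.
  Preprint, arXiv:2104.13478

\bibitem{DDKL}
  D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee.
  Stochastic subgradient method converges on tame functions.
  Foundations of Computational Mathematics 20 (2020), 119--154.

\bibitem{vdD}
  L. van den Dries.
  Tame Topology and O-minimal Structures.
  Cambridge University Press 1998.

\bibitem{vdDM}
  L. van den Dries, C. Miller.
  On the real exponential field with restricted analytic functions.
  Israel Journal of Mathematics 85 (1994), 19--56.

\bibitem{DLS}
  N. Dym, H. Lawrence, J. W. Siegel.
  Equivariant frames and the impossibility of continuous canonicalization.
  ICML 2024.

\bibitem{CDL}
  B. Gavranovi\'c, P. Lessard, A. Dudzik, T. von Glehn, J. G. M. Ara\'ujo, P. Veli\v ckovi\'c.
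  Position: Categorical Deep Learning is an Algebraic Theory of All Architectures.
  Preprint, arXiv:2402.15332

\bibitem{Higham}
  N. J. Higham.
  Functions of Matrices: Theory and Computation.
  SIAM 2008.

\bibitem{Kaba}
  S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, S. Ravanbakhsh.
  Equivariance with learned canonicalization functions.
  ICML 2023.

\bibitem{LH}
  H. Lawrence, M. T. Harris.
  Learning polynomial problems with $SL(2,\RR)$-equivariance.
  ICLR 2024. arXiv:2312.02146

\bibitem{LK}
  M. L. Liu, J. Kileel.
  Equivariant modeling with polynomial features via minimal homogeneous generators.
  Preprint, arXiv:2611.24896

\bibitem{Luna}
  D. Luna.
  Slices \'etales.
  M\'emoires de la Soci\'et\'e Math\'ematique de France 33 (1973), 81--105.

\bibitem{Maruyama}
  Y. Maruyama.
  Categorical equivariant deep learning: Category-equivariant neural networks and universal approximation theorems.
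  Preprint, arXiv:2511.18417

\bibitem{Masulovic}
  D. Ma\v sulovi\'c.
  Coalgebras for categorical deep learning: Representability and universal approximation.
  Preprint, arXiv:2603.03227

\bibitem{GIT}
  D. Mumford, J. Fogarty, F. Kirwan.
  Geometric Invariant Theory. Third edition, Springer 1994.

\bibitem{Pinkus}
  A. Pinkus.
  Approximation theory of the MLP model in neural networks.
  Acta Numerica 8 (1999), 143--195.

\bibitem{Yarotsky}
  D. Yarotsky.
  Universal approximations of invariant maps by neural networks.
  Constructive Approximation 55 (2022), 407--474.

\bibitem{Zhou}
  W. Zhou, V. F. Foit, D. W. Hogg, S. Villar.
  Enforcing symmetries on pre-trained ML models for physics.
  Preprint, arXiv:2611.08992

\end{thebibliography}
\end{document}
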